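# Intersections of Two Halfspaces in Three Dimensions Have Infinite Sign-Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Jerrum bounded the Vapnik-Chervonenkis dimension of every concept class whose membership test is a Boolean combination of polynomial inequalities. A class defined by a single inequality is a class of halfspaces in suitable coordinates. It has been an open question whether every class defined by a fixed formula also embeds in halfspaces of bounded dimension, when an arbitrary embedding may be chosen for each finite set of instances. We show that it does not: intersections of two halfspaces in $\mathbb R^3$ have infinite sign-rank. Consequently the conjunction of two matrices of sign-rank at most three can have arbitrarily large sign-rank.

This follows from a general theorem about the class of sheared, translated and dilated copies of a cylinder $\mathbb R\times S$, where $S$ is a Borel set whose boundary has measure zero. If this class is defined by a Boolean formula in linear tests on boundedly many arbitrary features, then $S$ is defined almost everywhere by the same formula in polynomial tests. In particular, no re-encoding of bounded dimension reduces intersections of $p$ halfspaces in $\mathbb R^{p+1}$ to $p-1$ tests. The proof gives no rate of growth in terms of the number of instances.

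**Keywords:** Concept learning, sign-rank, semialgebraic sets, intersections of halfspaces, Vapnik-Chervonenkis dimension

## 1. Introduction

A standard way to learn a non-linear concept class is to map its instances to feature vectors on which every concept becomes a halfspace. The dimension of the feature space then bounds the sample size, and linear programming finds a consistent hypothesis. Goldberg and Jerrum (1995) obtained sample-size bounds for all classes defined by Boolean combinations of polynomial inequalities. We ask whether these classes really go beyond halfspaces once arbitrary features are allowed.

They do, already for two linear inequalities in three variables. More generally, for a natural family of geometrical classes, no encoding of the instances can simplify the Boolean structure of the membership test.

Sections 1.1 to 1.3 give the definitions, the history of the question and a summary. Section 2.1 proves the general theorem. Section 2.2 derives the lower bounds, and section 2.3 shows that three dimensions are needed. Section 3 gives consequences for neural nets and geometrical classes.

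### 1.1. Preliminary Definitions

A *concept class* $\mathcal C$ is a collection of subsets of an instance domain.

**Definition.** Let $\mathcal B$ be a set of Boolean functions of $s$ bits. The class $\mathcal C$ has a *$(\mathcal B,D)$-representation* if the following holds for every finite set $X_0$ of instances. There is a vector space $E$ of real functions on $X_0$, of dimension at most $D$, such that for each $C\in\mathcal C$ there are $\Phi\in\mathcal B$ and nowhere-zero $f_1,\dots,f_s\in E$ with
$$x\in C\iff \Phi\big(f_1(x)>0,\dots,f_s(x)>0\big)\qquad(x\in X_0).$$
The *sign-rank* of $\mathcal C$ is the least such $D$ when $s=1$ and $\Phi$ is the identity. It is infinite if no $D$ exists.

Nothing is assumed about $E$ except its dimension, and it may change with $X_0$. For a finite class, sign-rank is the least rank of a real matrix whose signs form the membership matrix. It is also called dimension complexity.

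The definition covers every re-encoding followed by a formula of bounded size. Suppose $X_0$ is mapped in any way into $\mathbb R^n$, and each concept is then given by $\Phi$ applied to $s$ polynomial conditions of degree at most $d$. For small $\epsilon>0$, the conditions $g>0$, $g\ge0$ and $g=0$ are expressed on $X_0$ by the signs of $g-\epsilon$, $g+\epsilon$ and $\epsilon-g^2$. This gives a representation with $D=\binom{n+2d}{n}$.

**Definition.** For $S\subseteq\mathbb R^p$, the class $\mathcal C(S)$ consists of the sets
$$C_{a,b,r}=\{(t,z)\in\mathbb R\times\mathbb R^p:\ (z-a-bt)/r\in S\},\qquad a,b\in\mathbb R^p,\ r>0.$$
When $S$ is the open positive orthant we write $\mathcal H_p$. Its concepts are the intersections of the $p$ halfspaces $z_i>a_i+b_it$ in $\mathbb R^{p+1}$.

### 1.2. Background

A class of sign-rank $D$ has Vapnik-Chervonenkis (V-C) dimension at most $D$ (Dudley, 1978). For formulas with several tests there is the following bound.

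**THEOREM 1.1** (Goldberg and Jerrum, 1995). *If concepts have $k$ real parameters, and membership is a Boolean combination of $s$ polynomial equalities and inequalities of degree at most $d$ in the parameters and the instance, then the V-C dimension is at most $2k\log_2(8eds)$.*

There are classes of bounded V-C dimension and unbounded sign-rank, obtained by counting or from finite geometries (Ben-David, Eiron and Simon, 2002; Alon, Moran and Yehudayoff, 2016). Hatami, Hatami, Pires, Tao and Zhao (2022) asked whether this can happen for a fixed formula as in theorem 1.1. Equivalently, they asked whether the sign-rank of a conjunction is bounded by any function of the sign-ranks of its two parts.

They also explained why the question is difficult. The classical lower-bound methods use the V-C dimension, the average margin (Forster, 2002), or the absence of large monochromatic rectangles. Classes defined by a fixed formula always have large monochromatic rectangles (Alon, Pach, Pinchasi, Radoičić and Sharir, 2005), and all three methods give only constants for them. More recently Frick, Hosseini and Vasileuski (2026) have developed a topological method, which we do not use.

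Two earlier results are closest to ours. Minsky and Papert (1969) showed that *polynomial* features of bounded degree cannot express an intersection of two halfspaces, and Sherstov (2013) gave strong quantitative versions. For arbitrary features, Bun, Mande and Thaler (2021) showed that a conjunction can raise the sign-rank from $D$ to $D^{\Omega(\log D)}$. That bound is a constant when $D$ is fixed.

Arbitrary features can do much more than polynomials. On a finite set, the quadrant $z_1<a_1,\ z_2<a_2$ is expressed by the single test
$$e^{R(z_1-a_1)}+e^{R(z_2-a_2)}<1$$
for large $R$. This test is linear in three features that do not depend on $a$. A lower bound must allow for such rapidly growing features, and also for features with no regularity at all.

### 1.3. Summary of Results

1. Let $S$ be a Borel set whose boundary has measure zero. If $\mathcal C(S)$ has a $(\mathcal B,D)$-representation, then $S$ is given almost everywhere by a formula from $\mathcal B$ applied to polynomials of degree less than $D$ (theorem 2.1).

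2. The class $\mathcal H_2$ has infinite sign-rank. Thus bounded sign-rank is not preserved by conjunction, even for two matrices of sign-rank at most three (corollary 2.1).

3. For no finite $D$ does $\mathcal H_p$ have a representation with $p-1$ tests, even if the tests are chosen adaptively (theorem 2.2). The number of tests therefore gives an infinite hierarchy that no re-encoding collapses.

4. Boolean combinations of a fixed number of halfplanes in $\mathbb R^2$ have finite sign-rank (theorem 2.3). So the dimension three in result 2 is the smallest possible for halfspaces.

## 2. Main Results

### 2.1. Removing the Encoding

**THEOREM 2.1.** *Let $S\subseteq\mathbb R^p$ be a Borel set whose boundary has Lebesgue measure zero. Suppose that $\mathcal C(S)$ has a $(\mathcal B,D)$-representation. Then there are $\Phi\in\mathcal B$ and non-zero polynomials $Q_1,\dots,Q_s$ of degree less than $D$ such that, for almost every $z\in\mathbb R^p$,*
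$$z\in S\iff\Phi\big(Q_1(z)>0,\dots,Q_s(z)>0\big).$$

The proof has three parts. First we place concepts at many scales around a random line. Their defining functions lie in one space of dimension $D$. So, along the line, the functions at some scale must resemble functions from much coarser scales. Ratios of the coarser functions look the same on all nearby lines.

Second, we pass to a limit. There the restrictions of one defining function to different lines satisfy a rank condition, after division by a suitable coarser function. Third, we show that this rank condition forces a polynomial.

Several ingredients are familiar. Choosing a scale at which nothing new happens is the idea behind coarse differentiation (Eskin, Fisher and Whyte, 2012). Lemma 2.2 is the packing argument of Dudley (1978). Lemma 2.6 uses the classical characterization of polynomials that goes back to Fréchet (1909).

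**Notation.** Put $X=[0,1]\times\mathbb R^p$. A *line* is a pair $\lambda=(a,b)\in\mathbb R^{2p}$, with points $\lambda(t)=(t,a+bt)$. Let $\mu_\lambda$ be the law of $\lambda(t)$ for uniform $t\in[0,1]$. Unless stated otherwise, a random line is a standard Gaussian vector.

Let $\mu$ be the law of $\lambda(t)$, and $\pi$ the law of $(\lambda(t),\lambda(t'))$, for independent random $\lambda,t,t'$. When $t\ne t'$, the pair $(a+bt,a+bt')$ is a non-degenerate Gaussian. Hence $\pi$ has a density $\kappa$ with respect to $\mu\otimes\mu$, and $\kappa$ is continuous where $t\neq t'$.

For nowhere-zero functions $g,w$ we write
$$[g,w](x,x')=\frac{g(x)/|w(x)|}{g(x')/|w(x')|}.$$
Inequalities between vectors are coordinatewise, and thresholds may be $+\infty$.

#### Choosing a scale

**LEMMA 2.1.** *For every $n$ and $\epsilon>0$ there is $\rho\in(0,1)$ with the following property. Let $\lambda,\lambda'$ be jointly Gaussian random lines with cross-covariance $(1-\rho^2)I$. Then every Borel map $\varphi:X\to\mathbb R^n$ satisfies*
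$$\mathbb E\,\sup_c\,|\mu_\lambda(\varphi\le c)-\mu_{\lambda'}(\varphi\le c)|\le\epsilon .$$

**Proof:** Fix $\eta>0$. For each $i$, use quantiles to partition $\mathbb R$ into $O(1/\eta)$ intervals, each of which is a single point or has a preimage under $\varphi_i$ of $\mu$-measure at most $\eta$. Call preimages of the second kind *thin*.

For fixed $i$, the pairs of points that lie in a common thin set have $\mu\otimes\mu$-measure at most $\eta$. By absolute continuity their $\pi$-measure is at most some $\beta(\eta)$, which is independent of $\varphi$ and tends to $0$ with $\eta$. This $\pi$-measure equals $\mathbb E\sum_A\mu_\lambda(A)^2$, summed over the thin sets. So $\mathbb E\max_A\mu_\lambda(A)\le\sqrt{\beta(\eta)}$.

The $n$ partitions together cut $X$ into at most $M=M(n,\eta)$ cells. Let $\pi_\rho$ be the law of $(\lambda(t),\lambda'(t'))$. For any cell $A$,
$$\mathbb E\,(\mu_\lambda(A)-\mu_{\lambda'}(A))^2=2\pi(A\times A)-2\pi_\rho(A\times A)\le2\|\pi-\pi_\rho\|_{TV}.$$
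The right side tends to $0$ with $\rho$, because the densities converge pointwise where $t\ne t'$.

Each set $\{\varphi\le c\}$ is a union of cells together with a subset of $n$ thin sets. The expectation in the lemma is therefore at most $2n\sqrt{\beta(\eta)}+M\sqrt{2\|\pi-\pi_\rho\|_{TV}}$. Choose $\eta$ and then $\rho$. ■

**LEMMA 2.2.** *Let $\dim E\le D$, and consider any random list of at most $\ell$ linear forms on $E$. Let the distance between $g,g'\in E$ be the probability that their lists of signs differ. A set whose pairwise distances exceed $\epsilon$ has size at most a constant $B(D,\ell,\epsilon)$.*

**Proof:** Take $M\ge2$ such elements. With positive probability, $n=\lceil2\epsilon^{-1}\ln M\rceil$ independent lists distinguish all pairs. But $n\ell$ linear forms on $E$ take at most $(2n\ell+1)^D$ sign vectors. So $M\le(2n\ell+1)^D$, which bounds $M$. ■

Now let $E$ be a space of functions with $\dim E\le D$. Given points $x_0,\dots,x_m$, let $u_i\in E^*$ be evaluation at $x_i$. Suppose $I\subseteq\{1,\dots,m\}$ indexes a basis of the span of $u_0,\dots,u_m$, and write $u_0=\sum_{i\in I}c_i^Iu_i$. Call $(I,i)$ a *link* for a nowhere-zero $g\in E$ if
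$$1/D\le|c_i^I\,g(x_i)/g(x_0)|\le1 .$$
The coefficient $c_i^I$ does not depend on $g$. So if $g$ and $w$ share the link $(I,i)$, then
$$1/D\le|[g,w](x_0,x_i)|\le D.\tag{1}$$

**LEMMA 2.3.** *If $x_0,\dots,x_m$ are independent and identically distributed, then a given nowhere-zero $g\in E$ has a link with probability at least $1-D/(m+1)$.*

**Proof:** Among the vectors $u_i/g(x_i)$, $0\le i\le m$, choose a basis $I$ of their span with the largest volume, breaking ties at random. By symmetry, $0\in I$ with probability at most $D/(m+1)$. Otherwise
$$u_0/g(x_0)=\sum_{i\in I}\sigma_i\,u_i/g(x_i),\qquad\sigma_i=c_i^I\,g(x_i)/g(x_0).$$
Cramer's rule gives $|\sigma_i|\le1$. Evaluating at $g$ gives $\sum\sigma_i=1$, so some $|\sigma_i|\ge1/D$. ■

Enumerate the rationals as $q_1,q_2,\dots$, and put $m_e=4^eD$ for integers $e\ge1$.

**LEMMA 2.4.** *Assume the hypotheses of theorem 2.1. There are integers $0=K_0<K_1<\cdots$ such that the following exist for every $N$: a space of Borel functions on $X$ of dimension at most $D$, nowhere-zero members $f_1,\dots,f_s,w_1,\dots,w_{K_N}$ of it, and $\Phi\in\mathcal B$, satisfying (a) to (d).*

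*(a) If $|z|\le N$ and $z$ is at distance more than $1/N$ from the boundary of $S$, then for all $t\in[0,1]$,*
$$z\in S\iff\Phi(f_1(t,z)>0,\dots,f_s(t,z)>0).$$

*(b) Let $\varphi$ list the coordinate $t$ and all ratios $w_j/|w_i|$. Then*
$$\mathbb E_\lambda\sup_c|\mu_\lambda(\varphi\le c)-\mu(\varphi\le c)|\le1/N .$$

*(c) Let $e\le N$ and $f\in\{f_1,\dots,f_s\}$. With probability at least $1-s2^{3-e}$ over $\lambda$, there is $j\le K_e$ with this property: for all $i\le K_{e-1}$ and $q\in\{q_1,\dots,q_e\}$, the sets $\{[f,w_i]>q\}$ and $\{[w_j,w_i]>q\}$ have symmetric difference of $\mu_\lambda\otimes\mu_\lambda$-measure at most $4^{-e}$.*

*(d) For the same $e$ and $f$, draw $\lambda$ and then independent points $x_0,\dots,x_{m_e}$ from $\mu_\lambda$. With probability at least $1-s2^{3-e}$, there are $j\le K_e$ and $1\le i\le m_e$ with $1/D\le|[f,w_j](x_0,x_i)|\le D$.*

**Proof:** We first fix the constants. Define recursively
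$$\ell_e=1+eK_{e-1}+4m_e2^{m_e},\qquad M_e=4^eB(D,\ell_e,4^{-e}),\qquad K_e=K_{e-1}+M_e,$$
taking $B$ to be a positive integer. Given $N$, put $L=\prod_{e\le N}(M_e+1)$. Take $\rho$ from lemma 2.1, with $n=K_N^2+1$ and $\epsilon=1/(4N)$.

*The random scales.* Put $r_l=\rho^{\,l-1}$. With independent standard Gaussians $\xi_l\in\mathbb R^{2p}$, set
$$y_1=0,\qquad y_{l+1}=y_l+\sqrt{r_l^2-r_{l+1}^2}\;\xi_l\quad(l<L),\qquad\lambda=y_L+r_L\xi_L .$$
Given $y_1,\dots,y_l$, the line $\lambda$ is Gaussian with mean $y_l$ and covariance $r_l^2I$. If $y_l=(a,b)$, the *coordinates of scale $l$* are $(t,(z-a-bt)/r_l)$. In these coordinates $\lambda$ is conditionally a standard Gaussian line, and $C_{a,b,r_l}$ is $\mathbb R\times S$.

Choose $R$ so that $\Pr(|y_l|>R)\le1/4$ for every $l$. Let $X_0$ be a finite grid in $X$, and round each point of $X$ to a nearest grid point by a Borel rule. Take the grid large and fine enough for the following to hold. Whenever $l\le L$ and $|y_l|\le R$, rounding changes $z$ by less than $1/N$ throughout $|z|\le N$, both measured in the coordinates of scale $l$.

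Take the space $E$ for $X_0$, and extend its functions to $X$ by rounding. For each trace of a concept on $X_0$, fix a formula and $s$ functions that represent it. The concept at scale $l$ thus supplies random functions $f_{l,1},\dots,f_{l,s}\in E$.

*The selection.* We enlist some pairs $(l,\nu)$ in stages $e=1,\dots,N$. The choice of pairs is deterministic, although the functions $f_{l,\nu}$ are random. Stage $e$ begins with $\prod_{e'=e}^N(M_{e'}+1)$ consecutive candidate scales, all later than every scale enlisted so far.

For each outcome of $\xi_1,\dots,\xi_L$, define a distance $d_e$ on $E$ as in lemma 2.2. To do so, draw $x_0,\dots,x_{m_e}$ from $\mu_\lambda$ and use these linear forms in $g$:

- $g(x_1)$;
- $|w(x_1)|g(x_0)-q|w(x_0)|g(x_1)$, for each $w$ enlisted before stage $e$ and each $q\in\{q_1,\dots,q_e\}$;
- $g(x_0)\pm c_i^Ig(x_i)$ and $g(x_0)\pm Dc_i^Ig(x_i)$, for each basis $I$ and each $i\in I$.

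There are at most $\ell_e$ forms. Their signs determine the links of $g$, and whether $[g,w](x_0,x_1)>q$.

Call $(l,\nu)$ *unsettled* if, with probability greater than $4^{-e}$, the function $f_{l,\nu}$ is at $d_e$-distance greater than $4^{-e}$ from all functions enlisted so far during stage $e$. Split the candidates into $M_e+1$ equal consecutive blocks and examine them in order. If a block has an unsettled pair, enlist one such pair and move to the next block. If it has none, end the stage and keep that block as the new set of candidates.

In any outcome, those enlisted functions that are far from all their predecessors in the stage are pairwise far apart. So there are at most $B(D,\ell_e,4^{-e})$ of them. Each enlistment adds more than $4^{-e}$ to their expected number. Hence there are at most $M_e$ enlistments, and some block is kept.

The first block always gives an enlistment. Repeating entries if necessary, we name the functions of stage $e$ as $w_j$, $K_{e-1}<j\le K_e$.

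*Fixing the history.* After stage $N$ one candidate $l$ remains. For $e\le N$, let $F_e$ be the event that some $f_{l,\nu}$ is at $d_e$-distance greater than $4^{-e}$ from all of $w_1,\dots,w_{K_e}$. Then $\Pr(F_e)\le s4^{-e}$. By Markov's inequality, with probability at least $3/4$ the history $y_1,\dots,y_l$ satisfies
$$\Pr(F_e\mid y_1,\dots,y_l)\le s2^{2-e}\quad\text{for all }e\le N.\tag{2}$$

All the $w_j$ are determined by $y_1,\dots,y_{l-1}$. Let $\lambda'$ be a second copy of $\lambda$, conditionally independent given $y_1,\dots,y_l$. Given only $y_1,\dots,y_{l-1}$, and in the coordinates of scale $l-1$, the pair $\lambda,\lambda'$ is as in lemma 2.1. Apply that lemma, average over $\lambda'$ by Jensen's inequality, and use Markov's inequality. With probability at least $3/4$, the history satisfies (b) in the coordinates of scale $l$.

So some history satisfies (2), (b) and $|y_l|\le R$. Fix it, use the coordinates of scale $l$, and put $f_\nu=f_{l,\nu}$. Property (a) follows from the choice of grid, and (c) follows from (2).

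For (d), suppose $d_e(f,w_j)\le4^{-e}$. By lemma 2.3, $f$ and $w_j$ share a link with probability at least $1-2\cdot4^{-e}$. Combine this with (1) and (2). ■

#### Passing to the limit

The ratios $f/|w_j|$ may tend to zero or infinity as $N$ grows. We keep track of their orders of magnitude using countably many reference functions. Write $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$ for the one-point compactification, and call a value *appreciable* if it is neither $0$ nor $\infty$.

**LEMMA 2.5.** *Assume the hypotheses of theorem 2.1. There exist a compact metric probability space $(\Omega,P)$, a uniformly distributed variable $t:\Omega\to[0,1]$, a countable set $\mathcal W$, a formula $\Phi\in\mathcal B$, and Borel functions*
$$H_{\nu,w}:\Omega\times\mathbb R^p\to\widehat{\mathbb R}\qquad(1\le\nu\le s,\ w\in\mathcal W)$$
*with the following properties.*

*(i) Almost every $\omega$ determines a total preorder $\preceq$ on $\mathcal W$. For each $\nu$ and almost every $z$ there is an equivalence class $\operatorname{lev}_\nu(z)$ of this preorder, called the level of $z$. The value $H_{\nu,w}(\omega,z)$ is zero, appreciable or infinite according as $\operatorname{lev}_\nu(z)$ is below, equal to or above the class of $w$.*

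*(ii) For almost every $(\omega,z)$, if $v_\nu\in\operatorname{lev}_\nu(z)$ for each $\nu$, then*
$$z\in S\iff\Phi\big(H_{1,v_1}(\omega,z)>0,\dots,H_{s,v_s}(\omega,z)>0\big).$$

*(iii) Fix $\nu$ and $w$. For almost all $\omega_0,\dots,\omega_D$ and almost all lines $(a_0,b_0),\dots,(a_D,b_D)$, the matrix*
$$\big(H_{\nu,w}(\omega_j,\ a_i+b_i\,t(\omega_j))\big)_{0\le i,j\le D}$$
*has an infinite entry or is singular.*

**Proof:** Take an ultraproduct over $N$ of the objects of lemma 2.4, along a non-principal ultrafilter. This gives one formula $\Phi$, and internal functions $f_1,\dots,f_s,w_1,w_2,\dots$ on ${}^*X$. Any $D+1$ of these functions are linearly dependent over ${}^*\mathbb R$. Let $\operatorname{st}:{}^*\mathbb R\to\widehat{\mathbb R}$ be the standard part, and call $c$ appreciable if $\operatorname{st}c$ is.

We use two standard facts. First, the standard part of an internal probability measure extends to a complete countably additive measure (Loeb, 1975). We keep the names $\mu,\mu_\lambda,\pi$ for these extensions. Second, Fubini's theorem holds for bounded functions measurable for the Loeb extension of an internal product measure: almost all sections are measurable, and the iterated integrals equal the integral (Keisler, 1977; see also Loeb and Wolff, 2015).

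In particular $\mu=\int\mu_\lambda\,d\lambda$. Also, $\pi$ has density $\kappa(\operatorname{st}x,\operatorname{st}x')$ with respect to the Loeb extension of $\mu\otimes\mu$. This holds because $\kappa$ is continuous on compact sets that carry nearly all of both measures.

*Step 1: reference functions.* An *atom* of a nowhere-zero internal function $g$ is a set of positive $\mu$-measure of the form
$$\{x:\ g(x)/c\text{ is appreciable}\},\qquad c\in{}^*\mathbb R,\ c>0.$$
Two such sets are equal or disjoint, so $g$ has at most countably many atoms.

Fix $f=f_\nu$. Let $Z$ be the set of points that lie in no atom of any $f/|w_j|$. By Fubini's theorem, the pairs $(x,x')$ with $x\in Z$ and $[f,w_j](x,x')$ appreciable form a null set for $\mu\otimes\mu$, hence also for $\pi$. Property (d) then gives $\mu(Z)\le s2^{3-e}$ for every $e$. So $Z$ is null.

Choose a constant $c$ for each atom of each function $f_\nu/|w_j|$ and $w_i/|w_j|$. Let $G$ be the countable multiplicative group they generate, and put
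$$\mathcal W=\{cw_j:\ c\in G,\ j\ge1\},\qquad h_{\nu,w}=\operatorname{st}(f_\nu/|w|).$$
We have shown that for each $\nu$ and almost every $x$, some $h_{\nu,w}(x)$ is appreciable.

*Step 2: the space $\Omega$.* For $x=(t,z)$, let $\omega(x)$ list $\operatorname{st}t$ and all the values
$$\omega_{v,w}=\operatorname{st}\big(v(x)/|w(x)|\big),\qquad v,w\in\mathcal W.$$
Let $\Omega=[0,1]\times\widehat{\mathbb R}^{\mathcal W\times\mathcal W}$, and let $P$ be the law of $\omega(x)$ under $\mu$. Define $v\preceq w$ to mean that $\omega_{v,w}$ is finite. This is almost surely a total preorder.

By (b), for almost every $\lambda$ the measures $\mu_\lambda$ and $\mu$ agree on all sets $\{\varphi\le c\}$, simultaneously for all hyperreal thresholds. They therefore agree on the $\sigma$-algebra these sets generate. This has two consequences for almost every $\lambda$. The law of $\omega(x)$ under $\mu_\lambda$ is $P$. And for every $c>0$, the set where $w_j/(c|w_i|)$ is appreciable has the same measure under $\mu_\lambda$ as under $\mu$.

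*Step 3: restriction to a line.* Fix $\nu$ and $w$, and write $f=f_\nu$ and $h=h_{\nu,w}$. We claim that almost every $\lambda$ satisfies one of the following.

(A) $h\in\{0,\infty\}$, $\mu_\lambda$-almost everywhere.

(B) There are $v_e\in\mathcal W$ and non-zero reals $\alpha_e$ such that $\alpha_e\,\omega_{v_e,w}(x)\to h(x)$ in $\widehat{\mathbb R}$, for $\mu_\lambda$-almost every $x$.

By the Borel-Cantelli lemma, almost every $\lambda$ satisfies (c) for all large $e$, with some index $j_e$. Multiplying $w_i$ by a constant does not change $[g,w_i]$, so (c) applies to $w$. A second use of Borel-Cantelli shows the following for almost every pair $(x,x')$ on $\lambda$: for each rational $q$, the statements $[f,w]>q$ and $[w_{j_e},w]>q$ agree for all large $e$. Hence
$$\operatorname{st}[w_{j_e},w](x,x')\longrightarrow\operatorname{st}[f,w](x,x').$$

Suppose (A) fails. Then we can fix $x'$ such that $h(x')$ is appreciable and this convergence holds for almost every $x$. With $c_e=w_{j_e}(x')/|w(x')|$, it reads
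$$\operatorname{st}\frac{w_{j_e}(x)}{c_e|w(x)|}\longrightarrow\frac{h(x)}{h(x')}.$$
For large $e$ the left side is appreciable on a set of positive $\mu_\lambda$-measure. By step 2 this set has positive $\mu$-measure, so it is an atom. Thus $c_e$ is an appreciable multiple of an element of $G$, which gives (B).

*Step 4: $h$ depends only on $\omega(x)$ and $\operatorname{st}z$.* Let $g=\arctan h$ where $h$ is finite, and $g=0$ elsewhere. By step 3, on almost every line $g$ agrees almost everywhere with a Borel function of $\omega(x)$. Put
$$\psi=g-\mathbb E_\mu[\,g\mid\omega(x),\operatorname{st}z\,].$$
Along a line with finite parameters, $\operatorname{st}z$ is a function of $\operatorname{st}t$. So on almost every line $\psi$ is also a Borel function of $\omega(x)$, up to a null set.

Let $A$ range over a countable algebra generating the Borel sets of $\Omega$, and put $\psi_A(x)=\psi(x)1_A(\omega(x))$. Then $\mathbb E_\mu[\psi_A\mid\operatorname{st}x]=0$. Therefore
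$$\int\Big(\int\psi_A\,d\mu_\lambda\Big)^2d\lambda=\iint\psi_A(x)\,\psi_A(x')\,\kappa(\operatorname{st}x,\operatorname{st}x')\,d\mu\,d\mu=0 .$$
On almost every line, then, $\psi$ is a function of $\omega(x)$ that is orthogonal to all functions of $\omega(x)$. So $\psi=0$ almost everywhere.

It follows that $(\omega(x),\operatorname{st}z)$ almost surely determines which of the $h_{\nu,v}(x)$ are appreciable, and their values. By step 1 at least one is appreciable. It determines all the others, through
$$h_{\nu,w}=h_{\nu,v}\,|\omega_{v,w}|.\tag{3}$$
So there are Borel functions with $h_{\nu,w}(x)=H_{\nu,w}(\omega(x),\operatorname{st}z)$ almost everywhere.

*Step 5: the three properties.* By step 2, the pair $(\omega(x),\operatorname{st}z)$ has the law of $(\omega,a+bt(\omega))$, where $\omega\sim P$ and $(a,b)$ is an independent standard Gaussian. This law has the same null sets as the product of $P$ with Lebesgue measure. Property (i) now follows from step 1 and (3). Property (ii) follows from (a), because the boundary of $S$ is null and an appreciable $h_{\nu,w}(x)$ has the sign of $f_\nu(x)$.

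For (iii), take any $v_0,\dots,v_D\in\mathcal W$ and any points $x_0,\dots,x_D$. The hyperreal matrix $(v_i(x_j)/|w(x_j)|)$ is singular. So its standard part is singular whenever all entries are finite. This property is preserved by scaling rows and by limits in $\widehat{\mathbb R}$.

Now take $D+1$ lines, each outside the null sets excluded above and each satisfying $h=H_{\nu,w}(\omega(x),\operatorname{st}z)$ almost everywhere on it. By step 2, alternatives (A) and (B) become $P$-almost sure statements about the functions $\omega\mapsto H_{\nu,w}(\omega,a_i+b_it(\omega))$, where $(a_i,b_i)$ are the standard parts of the lines. If every line satisfies (B), the matrix in (iii) is almost surely a limit of the kind just described. If some line satisfies (A), its row has an infinite entry or is zero. The standard parts of the lines are independent Gaussians and the condition in (iii) is Borel, so (iii) follows. ■

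#### From the rank condition to polynomials

The rest of the proof uses only lemma 2.5. We fix $\nu$ and drop it from the notation. A *box* is a bounded open parallelepiped in $\mathbb R^p$. For a box $C$, let $\theta C$ be its dilate by the factor $\theta$ about its centre.

**LEMMA 2.6.** *Fix $w\in\mathcal W$ and a box $C$. For almost every $\omega$, if $H_w(\omega,\cdot)$ is finite almost everywhere on $C$, then it agrees almost everywhere on $C$ with a polynomial of degree less than $D$.*

**Proof:** Suppose the exceptional $\omega$ have positive measure. By Fubini's theorem, we can choose exceptional $\omega_0,\dots,\omega_D$ such that the numbers $t_j=t(\omega_j)$ are distinct and (iii) holds for almost all lines. Write $F_j=H_w(\omega_j,\cdot)$, and let $U$ be the open set of lines $(a,b)$ with $a+bt_j\in C$ for every $j$.

The vectors $(F_j(a+bt_j))_{j}$, for $(a,b)\in U$, lie almost surely in one hyperplane through the origin. Otherwise $D+1$ of them would be independent with positive probability, contrary to (iii). So there are constants $c_j$, not all zero, with
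$$\sum_jc_jF_j(a+bt_j)=0\quad\text{almost everywhere on }U.\tag{4}$$

Take $i$ with $c_i\ne0$. We first check that $F_i$ is locally essentially bounded on $C$. For $z$ in a compact subset of $C$ and $b$ in a small fixed ball, (4) gives almost everywhere
$$c_iF_i(z)=-\sum_{j\ne i}c_jF_j\big(z+b(t_j-t_i)\big).$$
For large $M$, the sets $\{|F_j|>M\}\cap C$ have measure so small that, for every such $z$, a positive measure of slopes $b$ avoids all of them. This bounds $F_i(z)$.

We may therefore differentiate (4) in the sense of distributions. For any coordinate $k$, the operator $\partial/\partial b_k-t_j\,\partial/\partial a_k$ annihilates the $j$th term. It acts on the $i$th term as $(t_i-t_j)\,\partial/\partial z_k$. Apply one such operator for each $j\ne i$, with arbitrary choices of $k$.

The map $(a,b)\mapsto a+bt_i$ takes $U$ onto $C$, so every partial derivative of $F_i$ of order $D$ vanishes on $C$. Hence $F_i$ is a polynomial of degree less than $D$ there, contrary to the choice of $\omega_i$. ■

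The next lemma rules out a small set on which the order of magnitude is higher than in its surroundings.

**LEMMA 2.7.** *Fix $w\in\mathcal W$, a box $C$ and $\theta\in(0,1)$. Put*
$$\epsilon(\theta)=\frac1{2D}\Big(\frac{1-\theta}{2D+1}\Big)^p .$$
*For almost every $\omega$, if $H_w(\omega,\cdot)$ is zero on at least a fraction $1-\epsilon(\theta)$ of $C$, then it is appreciable only on a null subset of $\theta C$.*

**Proof:** Suppose the exceptional set $A\subseteq\Omega$ has positive measure. The image of $P|_A$ under $t$ is absolutely continuous. By Lebesgue's density theorem there is an interval, of some length $\eta$, each of whose $2D+1$ equal parts has positive mass. Using alternate parts, choose $\omega_0,\dots,\omega_D\in A$ such that (iii) holds for almost all lines and the numbers $t_j=t(\omega_j)$ satisfy
$$\eta/(2D+1)\le|t_i-t_j|\le\eta\qquad(i\ne j).$$

Fix $i$. Take any $z\in\theta C$ at which $H_w(\omega_i,z)$ is appreciable. Let $C_0$ be the translate of $C$ centred at the origin, and take $b$ uniform in $\eta^{-1}(1-\theta)C_0$. For $j\ne i$, the point $z+b(t_j-t_i)$ is uniform in a subset of $C$ of relative volume at least $((1-\theta)/(2D+1))^p$. So with probability at least $1/2$,
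$$H_w\big(\omega_j,\ z+b(t_j-t_i)\big)=0\quad\text{for all }j\ne i.$$

For each $i$, therefore, a positive measure of lines give a row that is appreciable in position $i$ and zero elsewhere. Such rows form a non-singular diagonal matrix, contrary to (iii). ■

We can now prove theorem 2.1.

**Proof:** Fix $\omega$ for which (i) and (ii) hold for almost every $z$. We also require lemmas 2.6 and 2.7 to hold at $\omega$ for all $\nu$ and $w$, all boxes with rational vertices and all rational $\theta$. These are countably many conditions. Consider one index $\nu$, and identify each $w$ with its class.

We first establish the following for rational $C$ and $\theta$.

(∗) *Suppose $\operatorname{lev}\preceq w$ on at least a fraction $1-\epsilon(\theta)$ of $C$, and $\operatorname{lev}=w$ on a subset of $\theta C$ of positive measure. Then $\operatorname{lev}=w$ almost everywhere on $\theta C$.*

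Apply lemma 2.7 to each of the countably many $v\succ w$. This shows that $\operatorname{lev}\preceq w$ almost everywhere on $\theta C$. By lemma 2.6, $H_w(\omega,\cdot)$ is a polynomial there. It is not the zero polynomial, so it is non-zero almost everywhere. This proves (∗).

Let $U_w$ be the open set of points having a neighbourhood on which $\operatorname{lev}=w$ almost everywhere. These sets are disjoint for different levels. By (∗) with $\theta=1/2$, every density point of $\{\operatorname{lev}=w\}$ lies in $U_w$. So the union $U$ of the sets $U_w$ has full measure.

We claim that only one level occurs. Suppose that $U_w$ and $U_{w'}$ are non-empty for two different levels. By Fubini's theorem there is a closed segment $\sigma$ from $U_w$ to $U_{w'}$, almost all of whose length lies in $U$. Choose a rational $\theta<1$ such that the closures of the two end pieces of $\sigma\setminus\theta\sigma$ lie in $U_w$ and $U_{w'}$ respectively. Then every $U_v$ that meets $\sigma$ also meets the relative interior of $\theta\sigma$.

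Choose a compact subset of $\sigma\cap U$ of relative length greater than $1-\epsilon(\theta)$. It meets only finitely many of the sets $U_v$. Let $v$ be the highest of their levels. Take a sufficiently thin box with axis $\sigma$, and perturb it slightly to obtain a rational box $C$. Then $\operatorname{lev}\preceq v$ on more than a fraction $1-\epsilon(\theta)$ of $C$, and $\theta C$ meets each of $U_v$, $U_w$ and $U_{w'}$. By (∗), the level is $v$ almost everywhere on $\theta C$. So $w$ and $w'$ both have level $v$, a contradiction.

Thus some $v_\nu$ makes $H_{\nu,v_\nu}(\omega,\cdot)$ appreciable almost everywhere on $\mathbb R^p$. By lemma 2.6, applied to an increasing sequence of cubes, it agrees almost everywhere with a non-zero polynomial $Q_\nu$ of degree less than $D$. Property (ii) completes the proof. ■

### 2.2. Lower Bounds

It remains to see how many polynomial tests an orthant needs. The argument is standard in real algebraic geometry (Bröcker, 1991).

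**THEOREM 2.2.** *Let $p\ge2$ and let $s$ be arbitrary. Suppose each member of $\mathcal B$ can be written as a disjunction of terms with fewer than $p$ literals each. Then $\mathcal H_p$ has no $(\mathcal B,D)$-representation for any finite $D$. In particular this applies to all functions of $p-1$ bits, and to all decision trees of depth $p-1$.*

**Proof:** Suppose there is a representation. Theorem 2.1 gives $\Phi\in\mathcal B$ and non-zero polynomials $Q_1,\dots,Q_s$ of degree less than $D$ that describe the positive orthant almost everywhere. By continuity, the description is correct at every point where no coordinate and no $Q_\nu$ vanishes.

For $\sigma\in\{\pm1\}^p$ and small $\tau>0$, let $z(\sigma)$ have coordinates $\sigma_i\tau^{D^{i-1}}$. Distinct monomials of degree less than $D$ give distinct powers of $\tau$. So each $Q_\nu$ has a dominant monomial, the same for all $\sigma$, and
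$$\operatorname{sign}Q_\nu(z(\sigma))=\pm\prod_{i\in A_\nu}\sigma_i$$
for a fixed sign and a fixed set $A_\nu$.

Some term of $\Phi$ accepts $z(1,\dots,1)$, and it involves fewer than $p$ of the polynomials. The corresponding equations $\prod_{i\in A_\nu}\sigma_i=1$ are fewer than $p$ homogeneous linear equations in $p$ unknowns over the field with two elements. So they have a solution $\sigma\ne(1,\dots,1)$. The same term accepts $z(\sigma)$, which lies outside the orthant. ■

**COROLLARY 2.1.** *The class $\mathcal H_2$ has infinite sign-rank. For every $D$ there are two finite sign matrices of sign-rank at most $3$ whose entrywise conjunction has sign-rank greater than $D$.*

**Proof:** The first statement is theorem 2.2 with $p=2$. For the second, take a finite set $X_0$ on which $\mathcal H_2$ has sign-rank greater than $D$. For each trace on $X_0$, choose parameters $(a,b)$ whose two boundary planes miss $X_0$. For $i=1,2$, the matrix with entries $z_i-a_i-b_it$ has rank at most $3$. The conjunction of the two sign patterns is the membership matrix. ■

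**Remark.** The logarithm of the sign-rank equals unbounded-error communication complexity up to an additive constant (Paturi and Simon, 1986). So the problems of constant cost in that model are not closed under intersection. By theorem 2.2, $p$ queries to such problems are strictly more powerful than $p-1$ queries, for every $p\ge2$.

### 2.3. An Upper Bound in the Plane

In the plane, two boundary lines meet in a single point. Rapidly growing features, as in section 1.2, can switch from one polynomial to another at that point.

**THEOREM 2.3.** *The class of Boolean combinations of $m$ halfplanes in $\mathbb R^2$ has sign-rank at most $\big(\binom m2+1\big)\binom{m+2}2$.*

**Proof:** Fix a finite set $X_0$ and a concept. Without changing its trace, move the $m$ lines so that they are distinct, are not vertical and miss $X_0$. Arrange also that no crossing has the abscissa of a point of $X_0$.

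Vertical walls through the crossings cut the plane into slabs numbered $0,\dots,M$ from left to right, where $M\le\binom m2$. In slab $i$ the concept is the positive set of a polynomial $P_i$ of degree at most $m$. Up to sign, $P_i$ is the product of the equations of those lines across which membership changes in that slab.

Let $\iota(x)$ count the points of $X_0$ whose abscissa is at most that of $x$. Let $n_l$ count the points to the left of wall $l$, and put $\beta_i=\sum_{l=1}^i(n_l+\frac12)$. Consider
$$f(x)=\sum_{i=0}^MP_i(x)\,R^{\,i\iota(x)-\beta_i}.$$
The exponent increases from index $i-1$ to index $i$ exactly when $x$ is to the right of wall $i$. So it has a unique maximum, at the slab containing $x$. For large $R$, the function $f$ has the correct signs on $X_0$.

There are finitely many traces, so one value of $R$ serves for all of them. Every $f$ lies in the span of the products of $R^{\,i\iota(x)}$, $0\le i\le\binom m2$, with the monomials of degree at most $m$. ■

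## 3. Applications

Theorem 2.2 passes to any class that realizes all traces of $\mathcal H_p$ on finite sets. We note two families of examples.

### 3.1. Neural Nets

Consider networks with $p+1$ real inputs, one hidden layer of $p\ge2$ units, and a thresholded affine output. Let $\ell_1,\dots,\ell_p$ be affine functions that do not vanish on a given finite set. For large $R$, the condition that all the $\ell_i$ are positive agrees on that set with each of
$$\sum_i\frac1{1+e^{-R\ell_i}}>p-\frac12\qquad\text{and}\qquad\sum_i\max(0,-R\ell_i)<1 .$$
Threshold units express the condition directly. So with threshold, logistic or rectified linear units, these networks realize all traces of $\mathcal H_p$.

For $p=2$ this gives a fixed architecture, with three inputs and two hidden units, that no linear classifier on finitely many features can simulate exactly. This remains true if the features are designed anew for each finite set of inputs, provided their number is bounded. For general $p$, no such feature map followed by $p-1$ threshold units can simulate the network, whatever Boolean function is applied to their outputs.

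### 3.2. Geometrical Classes

The running example of Goldberg and Jerrum (1995) is the class of unions of balls. On a finite set, every halfspace has the same trace as some ball. So unions of $p$ balls in $\mathbb R^{p+1}$ realize the complements of all traces of $\mathcal H_p$. Decision trees of a given depth are closed under complementation. Hence these unions need $p$ tests under every encoding of bounded dimension. In particular, unions of two balls in $\mathbb R^3$ have infinite sign-rank.

Theorem 2.1 also applies to shapes that are not semialgebraic. Let $S=\{z\in\mathbb R^2:\ z_2>e^{z_1}\}$. If $\mathcal C(S)$ had any representation, the non-zero polynomial $Q_1\cdots Q_s$ would vanish on the graph of the exponential function, which is impossible. This class has finite V-C dimension, since it is definable in the real exponential field (Laskowski, 1992; Wilkie, 1996). Yet no re-encoding brings it within the scope of theorem 1.1 with a fixed formula.

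## 4. Open Problems

Our proof uses an ultraproduct and gives no explicit bound. Rational approximation of the sign function, as in Beigel, Reingold and Spielman (1995), shows that $\mathcal H_2$ restricted to the grid $\{1,\dots,N\}^3$ has sign-rank polylogarithmic in $N$. Is there a lower bound of the form $(\log N)^c$ with $c>0$?

Theorem 2.1 concerns classes generated by one cylindrical shape. It would be interesting to characterize finite sign-rank for an arbitrary formula of the kind in theorem 1.1, and to know whether this property of a formula is decidable.
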